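\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\makeatletter
\newtheorem*{rep@theorem}{\rep@title}
\newenvironment{reptheorem}[1]{\def\rep@title{Theorem \ref{#1}}\begin{rep@theorem}}{\end{rep@theorem}}
\makeatother

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MA}{MA-Min($\F$)}
\newcommand{\MAk}{$k$-way MA-Min($\F$)}
\newcommand{\VC}[1]{$k$-way $#1$-\textsc{Cover}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\title{The Price of Non-Empty Parts in\\ Monotone Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F\subseteq 2^V$ be upwards closed and let $f_1,\ldots,f_k$ be non-negative monotone submodular functions. We study the problem of minimizing $\sum_i f_i(S_i)$ over disjoint \emph{non-empty} sets $S_1,\ldots,S_k$ whose union lies in $\F$. Santiago showed that an $\alpha$-approximation for the version that allows empty sets yields an $(\alpha+1)$-approximation. He also showed that an additive loss of $1/3$ can be necessary, and asked to close the gap.

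The answer depends on whether the functions are equal. For equal functions we improve $\alpha+1$ to $4\alpha^2/(4\alpha-1)\le\alpha+1/3$. This is optimal for every integer $\alpha$ under the Unique Games Conjecture. In particular, the approximation threshold over vertex covers, previously known to lie between $2$ and $3$, is $16/7$. For distinct functions and every $\alpha>1$, we show that a black box reduction with ratio $\alpha+1-\eps$ needs $n^{\Omega(k)}$ calls, while $n^{O(k)}$ calls remove the loss entirely.
\end{abstract}

\section{Introduction}

A function $f:2^V\to\R$ on a ground set of size $n$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. It is \emph{monotone} if adding elements never decreases its value. Cost functions in this paper are non-negative, monotone and submodular, and therefore subadditive. Algorithms access them through value oracles. We write $f(v)$ for $f(\{v\})$ and $\uplus$ for disjoint union.

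Let $\F\subseteq 2^V$ be non-empty and \emph{upwards closed}, so that supersets of its members are also members. The multi-agent problem of Santiago and Shepherd \cite{SS18} is
\[
\mbox{\MA}\qquad \min\ \sum_{i=1}^k f_i(S_i):\quad S_1\uplus\cdots\uplus S_k\in\F .
\]
Santiago \cite{San20} introduced \emph{\MAk}, in which $k\le n$ and every $S_i$ must also be non-empty. We denote its optimal value by $\OPT$. Two special cases are of particular interest, and in both all the $f_i$ equal one function $f$. The first is \emph{monotone submodular $k$-partition}, where $\F=\{V\}$. The second, which we call \VC{\beta}, takes $\F$ to be the vertex covers of a given $\beta$-uniform hypergraph. The number $k$ is always part of the input.

The main algorithmic theorem of \cite{San20} (Theorem 3 there) converts an $\alpha$-approximation for \MA{} into an $(\alpha+1)$-approximation for \MAk. It also shows that $\alpha+\frac13-\eps$ can require exponentially many value queries, using instances with $\alpha=1$, $\F=\{V\}$ and equal functions. Closing the gap between $1/3$ and $1$ is posed there as an open problem, and it is the subject of this paper.

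\subsection{Related work}

The family $\F=\{V\}$ is well understood. Santiago \cite{San20} proved oracle lower bounds of $2-\eps$ for symmetric and $4/3-\eps$ for monotone submodular $k$-partition. The former matches the greedy splitting algorithm of Zhao et al.\ \cite{ZNI05}. The latter was matched by Chandrasekaran and Wang \cite{CW23}, who analyzed the principal partition sequence algorithm of Narayanan et al.\ \cite{NRP96}. Their result is the closest to ours. Bi et al.\ \cite{BCJ24} study the monotone problem with fixed terminals, and B\'erczi et al.\ \cite{BCKS25} let the terminals be a basis of a matroid. All of these works partition the whole ground set, whereas here the set to be partitioned has to be chosen too.

For general $\F$ we know of no improvement on $\alpha+1$, even for equal functions. Minimizing one function over the vertex covers of a $\beta$-uniform hypergraph admits a $\beta$-approximation \cite{IN09,KY13}. Hence \VC{\beta} admits a $(\beta+1)$-approximation \cite{San20}. For graphs, the best lower bound was the factor $2-\eps$ of Goel et al.\ \cite{GKTW09}, which holds already for $k=1$.

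\subsection{Our contributions}

We prove new lower bounds, an improved reduction, and tight results for covering problems. For equal functions they all involve the ratio
\[
\rho(\alpha)=\frac{4\alpha^2}{4\alpha-1}=\alpha+\frac{\alpha}{4\alpha-1}.
\]
The additive loss $\rho(\alpha)-\alpha$ equals $1/3$ at $\alpha=1$ and decreases to $1/4$. Randomized approximation algorithms are required to succeed with probability $2/3$.

Our first lower bound says that beating $\rho(\beta)$ for \VC{\beta} would solve a well-known hard problem about ordinary vertex covers. A set is \emph{independent} if it contains no hyperedge.

\begin{theorem}\label{thm:cover}
Let $\beta\ge2$ be an integer and $\eps>0$. Suppose that \VC{\beta} has a polynomial time, possibly randomized, $(\rho(\beta)-\eps)$-approximation. Then there are $\delta>0$ and a randomized polynomial time algorithm with the following guarantee. Given a $\beta$-uniform hypergraph on $n$ vertices that has a vertex cover of size at most $(1/\beta+\delta)n$, it finds an independent set of size at least $\delta n$ with probability at least $1/2$.
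\end{theorem}

Our second lower bound concerns distinct functions. A \emph{black box reduction} knows $f_1,\ldots,f_k$, may be randomized, and has unlimited computing power. It learns about $\F$ through two kinds of calls. It may ask whether a set lies in $\F$. It may also hand any $k$ non-negative monotone submodular functions on $V$ to an \emph{$\alpha$-solver}, which returns an $\alpha$-approximate solution of \MA{} for them. Its guarantee must hold for every upwards closed $\F$ and every $\alpha$-solver. The reduction of \cite{San20} and those of this paper are all of this kind.

\begin{theorem}\label{thm:distinct}
For every $\alpha>1$ and $\eps>0$ there is $c>0$ such that the following holds for infinitely many $k$ and every multiple $n\ge k^{1/c}$ of $k$. There are non-negative modular functions $f_1,\ldots,f_k$ on $n$ elements for which every black box reduction with ratio $\alpha+1-\eps$ makes at least $n^{ck}$ calls in the worst case.
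\end{theorem}

Thus for distinct functions it is the lower bound of \cite{San20} that has to move. The number of calls is optimal up to the constant in the exponent (Proposition~\ref{prop:guess}). For equal functions it is the upper bound that moves, and this is our main algorithmic result.

\begin{theorem}\label{thm:main}
Let $\F$ be upwards closed. Suppose we have an $\alpha$-approximation for $\min\{g(S):S\in\F\}$ that works for all non-negative monotone submodular $g$ with $g(\emptyset)=0$. Then \MAk{} with $f_1=\cdots=f_k$ has a $\rho(\alpha)$-approximation that uses at most $3k+2$ calls to this algorithm and polynomial additional time.
\end{theorem}

An $\alpha$-approximation for \MA{} satisfies the hypothesis: give $g$ to every agent and take the union of the returned sets. The factor $\alpha$ is assumed known and may depend on $n$ and $k$. For $\F=\{V\}$ the theorem recovers the factor $4/3$ of \cite{CW23}. Together, Theorems~\ref{thm:cover} and~\ref{thm:main} give the following.

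\begin{corollary}\label{cor:cover}
For every integer $\beta\ge2$, \VC{\beta} has a polynomial time $4\beta^2/(4\beta-1)$-approximation. For graphs this factor is $16/7$. Under the Unique Games Conjecture no smaller constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}

By the recent preprints \cite{KM26,OAI26}, the conjecture can be dropped for $\beta=2$ and for all $\beta\ge4$; see Section~\ref{sec:cover}. Table~\ref{table} compares our bounds with the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{Known \cite{San20,GKTW09}} & \multicolumn{2}{c|}{This paper}\\ \cline{2-5}
& Approx & Hardness & Approx & Hardness\\ \hline
Equal functions & $\alpha+1$ & $\alpha+\frac13$ for $\alpha=1$ & $\rho(\alpha)$ & $\rho(\alpha)$ for integers $\alpha$ $(*)$\\ \hline
Vertex covers of a graph & $3$ & $2$ & $16/7$ & $16/7$ $(*)$\\ \hline
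Distinct functions & $\alpha+1$ & $\alpha+\frac13$ for $\alpha=1$ & -- & $\alpha+1$ for $\alpha>1$ $(\dagger)$\\ \hline
\end{tabular}
\caption{Hardness entries are up to an arbitrary $\eps>0$. Those marked $(*)$ use the assumptions of Corollary~\ref{cor:cover}. The one marked $(\dagger)$ is unconditional and concerns black box reductions.}
\label{table}
\end{table}

\section{Hardness results}

We use the method of indistinguishable instances, which goes back to Goemans et al.\ \cite{GHIM09} and Svitkina and Fleischer \cite{SF11}.

\subsection{A $\rho(\beta)$-factor hardness over vertex covers}\label{sec:cover}

Our two functions are variants of those used in \cite{SF11,San20}. The new point is that the cheap set is hidden inside an unknown small vertex cover. A query can detect it only by being correlated with that cover, and such a query reveals a large independent set.

Let $\lambda=1/(2\beta)$ and $\rho=\rho(\beta)$, so that $1/\rho=2\lambda-\lambda^2$. We may assume $\eps<1$. Fix a rational $\delta\in(0,1/4]$ with
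\begin{equation}\label{eq:delta}
(\rho-\eps)(1/\rho+3\delta)<1-2\delta .
\end{equation}
Consider a $\beta$-uniform hypergraph on $V$ with a vertex cover $R$ of size at most $(2\lambda+\delta)n$. We assume that $n$ is larger than a suitable constant, since small instances can be solved by enumeration. Put $k=\lceil\lambda n\rceil$ and $b=(\lambda(1-\lambda)+2\delta)n$. Let $B$ contain each element of $R$ independently with probability $1/2$, and define
\[
f_0(S)=\min\{|S|,\,n-k\},\qquad f_B(S)=\min\big\{|S\setminus B|+\min\{|S\cap B|,b\},\ n-k\big\}.
\]
Truncation by a constant preserves monotone submodularity, so both functions are monotone submodular.

\begin{claim}\label{cl:gap}
Under $f_0$, a feasible solution with union $W$ costs at least $|W|-1$. With probability at least $1-e^{-\delta^2n/2}$, the optimum under $f_B$ is at most $(1/\rho+3\delta)n$.
\end{claim}
\begin{proof}
If no part has more than $n-k$ elements, the cost under $f_0$ is $|W|$. Otherwise it is at least $(n-k)+(k-1)=n-1$.

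By Hoeffding's inequality, $|R\setminus B|\le(\lambda+\delta)n$ with the stated probability. In that case extend $R\setminus B$ to a set $Z$ of size $\max\{|R\setminus B|,k\}\le(\lambda+\delta)n$. Split $Z$ into $k$ non-empty parts and add $B\setminus Z$ to the first one. The union contains $R$, and the cost under $f_B$ is at most $|Z|+b\le(2\lambda-\lambda^2+3\delta)n$.
\end{proof}

For $S\subseteq V$, let $S'$ consist of the first $f_0(S)$ elements of $S$ in a fixed order. Greedily pick a maximal collection of disjoint hyperedges inside $V\setminus S'$, and let $I(S)$ be the set of vertices of $V\setminus S'$ that it leaves uncovered. By maximality, $I(S)$ is independent.

\begin{claim}\label{cl:hide}
If $|I(S)|<\delta n$, then $\Pr[f_B(S)\ne f_0(S)]\le e^{-2\delta^2n}$.
\end{claim}
\begin{proof}
The collection has at least $(n-|S'|-\delta n)/\beta$ hyperedges, and each contains a vertex of $R\setminus S'$. Hence
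\[
|R\cap S'|\le\Big(\frac1\beta+\delta\Big)n-\frac{n-|S'|-\delta n}{\beta}\le\frac{|S'|}{\beta}+2\delta n .
\]
Since $|S'|\le(1-\lambda)n$, the mean of $|B\cap S'|$ is at most $\lambda|S'|+\delta n\le b-\delta n$. So $|B\cap S'|\le b$ except with probability $e^{-2\delta^2n}$. When this holds, $f_0(S)\ge f_B(S)\ge f_B(S')=|S'|=f_0(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Run the assumed algorithm on the hypergraph with $f_0$ and $k$. This needs no knowledge of $R$. Compute $I(S)$ for every queried set $S$ and for every part $S$ of the output. If the output is feasible and has union $W$, also take the independent set $V\setminus W$. Return the largest of these sets.

Fix a choice of the algorithm's random bits for which all these sets have size less than $\delta n$. By Claim~\ref{cl:hide} and a union bound, with probability $1-o(1)$ over $B$ the functions $f_B$ and $f_0$ agree on all the queries and all the output parts. The run on $f_B$ then gives the same output at the same cost. By Claim~\ref{cl:gap}, this output is infeasible or costs at least $(1-\delta)n-1\ge(1-2\delta)n$. By the same claim and \eqref{eq:delta}, with probability $1-o(1)$ it is not a $(\rho-\eps)$-approximation for $f_B$.

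For each $B$ the algorithm fails on $f_B$ with probability at most $1/3$. So such random bits have probability at most $1/3+o(1)\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
The algorithm is Theorem~\ref{thm:main} applied to the $\beta$-approximation of \cite{IN09,KY13}. For the lower bound, consider the problem of distinguishing $\beta$-uniform hypergraphs that have an independent set of size $(1-1/\beta-\delta)n$ from those that have none of size $\delta n$. Khot and Regev \cite{KR08} proved that, under the Unique Games Conjecture, this is NP-hard for all $\beta\ge2$ and all small $\delta>0$. (Vertex weights are removed in the usual way, by cloning vertices.) The algorithm of Theorem~\ref{thm:cover} solves this problem with one-sided error.
\end{proof}

Karthik C.~S.\ and Minzer \cite[Theorem 4.1]{KM26} show that the same gap problem is NP-hard for $\beta\ge4$, with no conjecture. For $\beta=2$, the preprint \cite{OAI26} shows that approximating unweighted vertex cover within any constant below $2$ is NP-hard, and this also suffices. Indeed, by Nemhauser and Trotter \cite{NT75} one may assume that the minimum cover has size at least $n/2$. If its size exceeds $(1/2+\delta)n$, then $V$ is a $2/(1+2\delta)$-approximation. Otherwise Theorem~\ref{thm:cover} gives a $(2-2\delta)$-approximation.

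\subsection{An $(\alpha+1)$-factor hardness for distinct functions}\label{sec:distinct}

We split the ground set into $k$ classes, one per agent, and hide a feasible set with one element in each class. The family also contains many \emph{decoys}. These have about $\alpha k$ elements but meet only a few classes, so they leave almost all agents empty. The main work is to show that the solver can almost always answer with a decoy, whatever functions it is given.

Fix $\alpha>1$ and, without loss of generality, $\eps\le1$. Let $\mu=\min\{\eps/6,(\alpha-1)/4\}$. Choose an integer $H$ with
\[
H\ge 2\alpha/\mu\qquad\mbox{and}\qquad \mu H\ge 2+\sqrt{2\alpha H/\mu},
\]
and put $\eta=1/H$, $K=5\alpha H^2$, $\gamma=K^{-(2H+1)}$ and $c=\gamma/4$. Let $k$ be a multiple of $H$ with $\mu k>H+1$; in particular $k\ge 12\alpha$. Let $n\ge k^{1/c}$ be a multiple of $k$, so that $n^\gamma\ge k^4$. Split $V$ into classes $V_1,\ldots,V_k$ of size $N=n/k$. A \emph{decoy} is a set of at least $(\alpha-5\mu)k$ elements that meets at most $H+1$ classes.

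In the next two claims $G$ is an arbitrary non-negative monotone submodular function on $V$. A sequence $x\in V^b$ is drawn uniformly, and inside $G$ it stands for its set of entries. For $D\subseteq V$, call the triple $(D,b,z)$ \emph{$\xi$-likely} if
\[
\Pr_{x\in V^b}\big[G(D\cup x)\le z\big]\ge n^{-\xi k}.
\]
This implies $z\ge G(D)\ge0$. The first claim says that, at any price $\theta$ per element, we can either drop random elements and save almost that price, or add elements of a single class and pay at most that price.

\begin{claim}\label{cl:step}
Let $(D,b,z)$ be $\xi$-likely, where $\gamma\le\xi\le1/K$. Let $\theta\ge0$, and let $\ell$ and $s\ge0$ be integers with $\eta k\le\ell\le b\le k$ and $|D|+s\le\alpha k$. Then one of the following holds.
\begin{itemize}
\item \emph{Deletion:} $(D,\,b-\ell,\,z-(1-\eta)\theta\ell)$ is $K\xi$-likely.
\item \emph{Addition:} $(D\cup C,\,b,\,z+\theta s)$ is $K\xi$-likely for some set $C$ of $s$ elements that lies in one class and is disjoint from $D$.
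\end{itemize}
\end{claim}
\begin{proof}
Let $E=\{x\in V^b:G(D\cup x)\le z\}$, and let $p\ge n^{-\xi k}$ be its probability. Put $q=n^{-2\xi H^2}$. Since $\xi\le1/K$, we have $qN\ge n^\xi/k\ge k^3\ge2\alpha k$.

Call $v\in V$ \emph{cheap} for a sequence $y$ if $G(D\cup y\cup\{v\})-G(D\cup y)\le\theta$. Call $y$ \emph{rich} if at least $qn$ elements are cheap for it, and \emph{poor} otherwise. An element that is cheap for a prefix of $y$ is cheap for $y$. So all prefixes of a poor sequence are poor.

Suppose first that the rich members of $E$ have probability at least $p/2$. Pick a uniformly random class, and a uniformly random $s$-subset $C$ of that class that avoids $D$. For a rich $x$, some class has at least $qN$ cheap elements. So all of $C$ is cheap for $x$ with probability at least
\[
\frac1k\Big(\frac{qN-|D|-s}{N}\Big)^s\ge\frac1k\Big(\frac q2\Big)^s .
\]
If this happens and $x\in E$, submodularity gives $G(D\cup C\cup x)\le z+\theta s$. By averaging, some fixed $C$ satisfies this inequality with probability over $x$ at least
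\[
\frac{p}{2k}\Big(\frac q2\Big)^s\ge n^{-\xi\left(k+1+(2H^2+1)\alpha k\right)}\ge n^{-K\xi k}.
\]
Here we used $2k\le n^\xi$ and $s\le\alpha k$. This is an addition.

Otherwise the poor members of $E$ have probability at least $p/2$. Call a position $j\in\{b-\ell+1,\ldots,b\}$ \emph{lucky} if $(x_1,\ldots,x_{j-1})$ is poor and $x_j$ is cheap for it. Conditioned on any earlier entries, a position is lucky with probability at most $q$. So the probability of at least $\eta\ell$ lucky positions is at most
\[
2^\ell q^{\eta\ell}\le2^kn^{-2\xi k}\le p/4 .
\]
Hence with probability at least $p/4\ge n^{-K\xi k}$, the sequence $x$ is a poor member of $E$ with fewer than $\eta\ell$ lucky positions. For such an $x$, at least $(1-\eta)\ell$ of the last $\ell$ entries each raise $G$ by more than $\theta$, and the others do not lower it. Its first $b-\ell$ entries therefore form a sequence $y$ with $G(D\cup y)\le z-(1-\eta)\theta\ell$. This is a deletion.
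\end{proof}

\begin{claim}\label{cl:decoy}
If $(\emptyset,k,k)$ is $\gamma$-likely, then some decoy $D$ has $G(D)<\alpha k$.
\end{claim}
\begin{proof}
We apply Claim~\ref{cl:step} at most $2H+1$ times. Each application has $\xi=K^j\gamma$ for some $0\le j\le2H$, so $\gamma\le\xi\le1/K$ throughout.

First apply it with $\ell=k$, $\theta=1+2\eta$ and $s=s_0:=\lfloor(\alpha-1-4\mu)k\rfloor\ge0$. A deletion would make $z$ negative, because $(1-\eta)(1+2\eta)>1$. So we get an addition and a triple $(D_0,k,z_0)$ with $|D_0|=s_0$ and
\[
z_0=k+(1+2\eta)s_0\le(\alpha-4\mu)k+2\eta\alpha k\le(\alpha-3\mu)k .
\]

From now on let $\ell=s=k/H$, and proceed in rounds until $b=0$. Let $u$ be the number of deletions minus the number of additions in the rounds so far, and use the price $\theta=\mu u$. If $u=0$ we make a deletion, which is valid by monotonicity because $\theta=0$. If $u\ge1$ we take an outcome given by Claim~\ref{cl:step}. Thus $0\le u\le H$ at all times. There are exactly $H$ deletions and at most $H$ additions. Whenever the claim is applied we have $|D|+s\le s_0+k\le\alpha k$, as required.

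Consider the potential $\Phi=z+\mu\ell\,u(u-1)/2$, which starts at $z_0$. A deletion changes it by $-(1-\eta)\mu u\ell+\mu u\ell=\eta\mu u\ell\le\mu\ell$. An addition changes it by $\mu u\ell-\mu(u-1)\ell=\mu\ell$. So at the end
\[
0\le G(D)\le z\le\Phi\le z_0+2H\mu\ell\le(\alpha-\mu)k .
\]
This also gives $u(u-1)\le2\alpha H/\mu$, and hence $u\le1+\sqrt{2\alpha H/\mu}\le\mu H-1$. Therefore
\[
|D|=s_0+(H-u)\ell\ge(\alpha-4\mu)k-1-(\mu H-1)\ell\ge(\alpha-5\mu)k .
\]
Finally, $D$ is a union of at most $H+1$ sets that each lie in one class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distinct}]
Let $f_i(S)=|S\cap V_i|+(\alpha+1)k\,|S\setminus V_i|$. Let $\F_0$ consist of the sets that contain a decoy. Let $R$ contain one uniformly random element of each class, chosen independently, and let $\F_R=\F_0\cup\{S:S\supseteq R\}$. Over $\F_R$ we have $\OPT\le k$.

Every $k$-way solution whose union lies in $\F_0$ costs more than $(\alpha+1-\eps)k$. This is clear if $S_i\not\subseteq V_i$ for some $i$. Otherwise the union contains a decoy and meets all $k$ classes, so the cost is at least $(\alpha-5\mu)k+k-H-1>(\alpha+1-6\mu)k$. A successful reduction must therefore output a solution with union in $\F_R\setminus\F_0$.

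For each kind of call, the \emph{default} answer is the answer for $\F_0$. For a solver call this means a fixed optimal solution over $\F_0$. Our solver for $\F_R$ gives the default answer whenever it is $\alpha$-approximate over $\F_R$, and an optimal solution otherwise. We show that any fixed call receives a non-default answer with probability at most $n^{-\gamma k/2}$.

\emph{Membership calls.} A set $S\notin\F_0$ has fewer than $\alpha k$ elements in each class. So it contains $R$ with probability at most $(\alpha k/N)^k\le(k^3/n)^k\le n^{-\gamma k/2}$.

\emph{Solver calls.} Let $g_1,\ldots,g_k$ be the functions. If their optimum over $\F_0$ is zero, the default answer is valid. Otherwise scale them so that this optimum is $\alpha k$. For $\sigma:[k]\to[k]$ define
\[
G_\sigma(S)=\sum_{j=1}^k g_j\Big(S\cap\bigcup_{i:\,\sigma(i)=j}V_i\Big).
\]
This function is non-negative, monotone and submodular. It is the cost of one way to distribute $S$ among the agents, so $G_\sigma(D)\ge\alpha k$ for every decoy $D$. By Claim~\ref{cl:decoy}, $\Pr_{x\in V^k}[G_\sigma(x)\le k]<n^{-\gamma k}$. The event that $x_i\in V_i$ for all $i$ has probability $k^{-k}$, and conditioned on it $x$ is distributed as $R$. Hence $\Pr[G_\sigma(R)\le k]\le k^kn^{-\gamma k}$.

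If the default answer is invalid, some superset of $R$ can be distributed at cost less than $k$. By monotonicity so can $R$, which means $G_\sigma(R)<k$ for some $\sigma$. This has probability at most $k^{2k}n^{-\gamma k}\le n^{-\gamma k/2}$.

Now take a reduction that makes at most $Q$ calls, and fix its random bits. Its run on default answers does not depend on $R$. Treat the union of its output as one more membership call. With probability at least $1-(Q+1)n^{-\gamma k/2}$, the run on $\F_R$ is the same and the union is not in $\F_R\setminus\F_0$. Success probability $2/3$ thus forces $Q+1\ge\frac23n^{2ck}$, and so $Q\ge n^{ck}$.
\end{proof}

The assumption $\alpha>1$ is needed in this model. For any downwards closed family $\mathcal D$, let $g(S)=1-2^{-|S|}$ for $S\in\mathcal D$ and $g(S)=1$ otherwise. This function is monotone submodular, and an exact solver applied to it finds a member of $\F\cap\mathcal D$ if there is one. Take $\mathcal D$ to be the sets covered by $k$ disjoint non-empty sets of total cost at most $T$. With unlimited computation, binary search on $T$ then solves the $k$-way problem exactly.

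\subsection{Approximations that hold only on the given instances}

The lower bound in \cite[Theorem 3]{San20} is phrased as the existence of instances on which the multi-agent problem is easy and the $k$-way problem is hard. In that form its constant $1/3$ can be raised to $1$ for every $\alpha\ge1$, in the plain value oracle model. This also shows that Theorem~\ref{thm:main} must apply the $\alpha$-approximation to functions other than $f$.

\begin{proposition}\label{prop:instances}
For all constants $\alpha\ge1$ and $\eps>0$ there is a class of instances with equal functions on which \MA{} has an $\alpha$-approximation that makes no queries, while an $(\alpha+1-\eps)$-approximation for \MAk{} needs $2^{\Omega(n)}$ value queries.
\end{proposition}
\begin{proof}
Let $k$ be a large constant and $V=\{z\}\uplus V_1\uplus\cdots\uplus V_k$ with $|V_i|=2km$. A set is in $\F$ if it contains $z$ or has at least $m$ elements in every $V_i$. Let $R_i$ be a random $m$-subset of $V_i$. Define
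\[
f_0(S)=\alpha k\,|S\cap\{z\}|+\sum_{i=1}^k\Big(\min\{1,|S\cap V_i|\}+\frac{\alpha}{m}\min\{m,|S\cap V_i|\}\Big).
\]
Obtain $f_R$ by replacing $|S\cap V_i|$ in the last minimum with $|(S\cap V_i)\setminus R_i|+\min\{|S\cap R_i|,m/k\}$. Both functions are monotone submodular and are at least $k$ on $\F$. So $(\{z\},\emptyset,\ldots,\emptyset)$ is an $\alpha$-approximation for \MA.

Under $f_R$, the solution $(R_1,\ldots,R_k)$ costs $k+\alpha$. Under $f_0$, a $k$-way solution costs at least $\alpha k+k-1$ if it uses $z$, and at least $(\alpha+1)k$ by subadditivity if it does not. The ratio of these costs exceeds $\alpha+1-\eps$ when $k$ is large.

For a query $S$, fix $S_i'\subseteq S\cap V_i$ of size $\min\{m,|S\cap V_i|\}$. As in Claim~\ref{cl:hide}, $f_R(S)=f_0(S)$ unless $|S'_i\cap R_i|>m/k$ for some $i$. The mean of $|S'_i\cap R_i|$ is at most $m/(2k)$, so Hoeffding's inequality bounds the probability of this event by $ke^{-m/(2k^2)}$. Hence with $2^{o(n)}$ queries, the output on $f_R$ and its cost are with high probability the same as on $f_0$.
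\end{proof}

\section{Improved reductions for the $k$-way problem}

\subsection{Equal functions}

We now prove our main algorithmic result.

\begin{reptheorem}{thm:main}
Let $\F$ be upwards closed. Suppose we have an $\alpha$-approximation for $\min\{g(S):S\in\F\}$ that works for all non-negative monotone submodular $g$ with $g(\emptyset)=0$. Then \MAk{} with $f_1=\cdots=f_k$ has a $\rho(\alpha)$-approximation that uses at most $3k+2$ calls to this algorithm and polynomial additional time.
\end{reptheorem}

The reduction of \cite{San20} first chooses a feasible set and only then creates the parts. We instead tell the $\alpha$-approximation about the parts in advance, by offering a rebate $t$ for each part. Such a rebate also underlies the principal partition sequence \cite{NRP96,CW23}. There it is applied to the fixed set $V$, and the analysis uses two consecutive exact optima. Here different rebates may produce unrelated approximate sets, so we show that a single well-chosen rebate suffices.

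Let $f$ be the common function. Order $V$ as $v_1,\ldots,v_n$ so that the values $w_j=f(v_j)$ are non-decreasing, and write $w(X)=\sum_{v\in X}f(v)$. Put
\[
U=\{v_1,\ldots,v_k\},\qquad M=w(U),\qquad L(t)=\sum_{j=1}^k\min\{w_j,t\}.
\]
Choosing one element from each part of an optimal solution shows that $M\le\OPT$. If $M>0$, then $L$ is piecewise linear and strictly increasing on $[0,w_k]$, where it goes from $0$ to $M$.

For $0\le t<w_k$ let $C_t=\{v:f(v)\le t\}$, which is a proper subset of $U$. Define
\[
g_t(S)=\min\Big\{\sum_{X\in\cP}\big(f(X)-t\big):\ \cP\mbox{ is a partition of }S\setminus C_t\mbox{ into non-empty sets}\Big\},
\]
where the empty partition has value $0$. We use the following classical fact about the \emph{Dilworth truncation} (see \cite[Chapter 48]{Sch03} and \cite{Nar95}). If $h$ is submodular, then so is the function $S\mapsto\min_{\cP}\sum_{X\in\cP}h(X)$, where $\cP$ ranges over the partitions of $S$ into non-empty sets. Its value and a minimizing partition can be computed in polynomial time from a value oracle for $h$.

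\begin{claim}\label{cl:g}
The function $g_t$ is non-negative, monotone and submodular, with $g_t(\emptyset)=0$, and it can be evaluated in polynomial time. Moreover, $\min_{S\in\F}g_t(S)\le\OPT-L(t)$.
\end{claim}
\begin{proof}
Submodularity and efficient evaluation follow from the fact above, applied to $h=f-t$ on $V\setminus C_t$. Every non-empty $X\subseteq V\setminus C_t$ has $f(X)-t>0$, so $g_t$ is non-negative. Restricting a partition to a subset shrinks some parts and removes others, and neither change increases its value. So $g_t$ is monotone.

Let $(S_1^*,\ldots,S_k^*)$ be optimal with union $S^*\in\F$, and pick $u_i\in S_i^*$. The non-empty sets among the $S_i^*\setminus C_t$ partition $S^*\setminus C_t$. The index $i$ contributes $0$ to the value of this partition if $S_i^*\subseteq C_t$, and at most $f(S_i^*)-t$ otherwise. In both cases it contributes at most $f(S_i^*)-\min\{f(u_i),t\}$. The $u_i$ are distinct, so $\sum_i\min\{f(u_i),t\}\ge L(t)$.
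\end{proof}

\begin{claim}\label{cl:round}
Let $0\le t<w_k$, $y=L(t)$ and $\Gamma=\alpha(\OPT-y)$. Given $S\in\F$ with $g_t(S)\le\Gamma$, we can compute in polynomial time, without knowing $\Gamma$, a feasible $k$-way solution of cost at most
\[
\max\Big\{\Gamma+M-(w_k-t),\ \ \frac{\Gamma M}{M-y}\Big\}.
\]
\end{claim}
\begin{proof}
Note that $\Gamma\ge M-y>0$. If $S\subseteq U$, then $U\in\F$, and we return the singletons of $U$ at cost $M\le\Gamma M/(M-y)$. So assume $S\not\subseteq U$.

Write $C=C_t$, $U'=U\setminus C$ and $r=|U'|\ge1$. Then $y=w(C)+rt$ and $M-y=w(U')-rt$. Compute a partition $\cP$ of $S\setminus C$ that attains $g_t(S)$. Let $m=|\cP|$ and $f(\cP)=\sum_{X\in\cP}f(X)$, so that $f(\cP)=g_t(S)+mt$. Our solution consists of the $k-r$ singletons of $C$ and of $r$ disjoint non-empty subsets of $V\setminus C$ that cover $S\setminus C$. It is feasible because $\F$ is upwards closed. The choice of the $r$ subsets depends on $m$.

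\emph{Case $m\ge r$.} Merge parts of $\cP$ until $r$ remain. By subadditivity they cost at most $f(\cP)$. By monotonicity, $f(\cP)$ is at least the sum of the $m$ smallest singleton values in $V\setminus C$. The $r$ smallest are those of $U'$, so $f(\cP)\ge m\,w(U')/r$. Hence
\[
\Gamma\ge f(\cP)-mt\ge f(\cP)\Big(1-\frac{rt}{w(U')}\Big)=f(\cP)\,\frac{M-y}{w(U')} .
\]
Since $\Gamma/(M-y)\ge1$, the total cost is at most
\[
w(C)+\frac{\Gamma}{M-y}\,w(U')\le\frac{\Gamma M}{M-y}.
\]

\emph{Case $m<r$.} Choose a representative in each part of $\cP$, with at least one of them outside $U$. This is possible because $S\not\subseteq U$. At most $m-1$ representatives lie in $U'$, so $U'\setminus\{v_k\}$ contains a set $Z$ of $r-m$ elements that are not representatives. Remove $Z$ from the parts of $\cP$, which remain non-empty, and make each element of $Z$ a singleton part.

The set $U'\setminus Z$ has $m$ elements. Each has value more than $t$, and one of them is $v_k$. Therefore $w(Z)+mt\le w(U')-(w_k-t)$. By monotonicity the total cost is at most
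\[
w(C)+f(\cP)+w(Z)=g_t(S)+w(C)+mt+w(Z)\le\Gamma+M-(w_k-t).\qedhere
\]
\end{proof}

\medskip\noindent\textbf{The algorithm.} Return the cheapest of the following candidates.
\begin{enumerate}
\item Run the $\alpha$-approximation on $f-f(\emptyset)$ to get $S\in\F$. Take the parts $\{v_1\},\ldots,\{v_{k-1}\}$ and $(S\setminus U)\cup\{v_k\}$. This is the solution of \cite{San20}.
\item If $M>0$, do the following for each $j=0,1,\ldots,3k$. Let $y_j=jM/(4\alpha k)$, and find $t\in[0,w_k)$ with $L(t)=y_j$. Run the $\alpha$-approximation on $g_t$, and apply Claim~\ref{cl:round} to its answer.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm makes at most $3k+2$ calls and otherwise runs in polynomial time. By Claim~\ref{cl:g}, each answer in Step 2 satisfies the hypothesis of Claim~\ref{cl:round}. Let $\tau=\alpha/(4\alpha-1)>1/4$ and $\rho=\rho(\alpha)$. Then
\[
\rho=\alpha+\tau=4\alpha\tau .
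\]

By subadditivity $\min_{F\in\F}f(F)\le\OPT$, so the set in Step 1 has $f(S)\le\alpha\OPT$. The first candidate thus costs at most $\alpha\OPT+M$. This proves the theorem if $M\le\tau\OPT$.

Otherwise let $y^*=(M-\tau\OPT)/\alpha$, so that
\begin{equation}\label{eq:ystar}
\alpha(\OPT-y^*)=\rho\OPT-M .
\end{equation}
Since $\OPT\ge M$ and $\tau>1/4$, we have $0<y^*<3M/(4\alpha)$. Let $y$ be the largest $y_j$ that is at most $y^*$, and let $t$ satisfy $L(t)=y$. Then $\alpha(y^*-y)\le M/(4k)$. We show that both terms in Claim~\ref{cl:round} are at most $\rho\OPT$ for this $t$.

For the first term, $\min\{w_j,t\}\ge w_jt/w_k$ for all $j\le k$, and so $tM/w_k\le y\le3M/4$. This gives $w_k-t\ge w_k/4\ge M/(4k)$. By \eqref{eq:ystar},
\[
\alpha(\OPT-y)+M-(w_k-t)\le\alpha(\OPT-y^*)+M=\rho\OPT .
\]

For the second term, $(\OPT-y)/(M-y)$ is non-decreasing in $y<M$, because $\OPT\ge M$. By \eqref{eq:ystar},
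\[
\frac{\alpha(\OPT-y)M}{M-y}\le\frac{(\rho\OPT-M)M}{M-y^*}.
\]
The right side is at most $\rho\OPT$ exactly when $\rho\,\OPT\,y^*\le M^2$. This holds because
\[
M^2-\rho\,\OPT\,y^*=M^2-4\tau\OPT\,(M-\tau\OPT)=(M-2\tau\OPT)^2\ge0 .\qedhere
\]
\end{proof}

\subsection{Distinct functions with more calls}

Combining the matching step of \cite{San20} with partial enumeration shows that the bound $n^{\Omega(k)}$ in Theorem~\ref{thm:distinct} has the right form. Taking $d=k$ below removes the loss entirely.

\begin{proposition}\label{prop:guess}
For every $d\in\{0,\ldots,k\}$ there is a black box reduction with ratio $\alpha+1-d/k$ that makes at most $(kn)^d$ calls.
\end{proposition}
\begin{proof}
Let $(S_1^*,\ldots,S_k^*)$ be optimal. Guess a set $A$ of $d$ agents with the largest values $f_i(S_i^*)$, and an element $u_i\in S_i^*$ for each $i\in A$. Put $g_i(S)=f_i(S\cup\{u_i\})$ for $i\in A$, and $g_i=f_i$ otherwise. For the correct guess, the solver returns sets with $\sum_ig_i(S_i)\le\alpha\OPT$.

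Use a minimum cost matching to give the agents $i\notin A$ distinct elements $u_i$ other than the guessed ones. Then $\sum_{i\notin A}f_i(u_i)\le\sum_{i\notin A}f_i(S_i^*)\le(1-d/k)\OPT$. The sets $(S_i\setminus\{u_1,\ldots,u_k\})\cup\{u_i\}$ form a feasible solution. By monotonicity and subadditivity, it costs at most $\sum_ig_i(S_i)+\sum_{i\notin A}f_i(u_i)$. Return the best solution over all guesses.
\end{proof}

\section{Conclusion and open problems}

Requiring non-empty parts turns a factor $\alpha$ into $4\alpha^2/(4\alpha-1)$ when the agents share one function. This is optimal at $\alpha=1$ by \cite{San20}, and at every larger integer under the assumptions of Corollary~\ref{cor:cover}. When the functions may differ and $\alpha>1$, the factor $\alpha+1$ is optimal among black box reductions that make polynomially many calls.

Some questions remain. We have not shown that $\rho(\alpha)$ is optimal for non-integer $\alpha$. Theorem~\ref{thm:distinct} hides the family $\F$, so it does not rule out a smaller loss for particular explicit families. It would also be interesting to determine the loss when the agents use only a bounded number of different functions.

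\begin{thebibliography}{99}\small

\bibitem{BCKS25} K.~B\'erczi, K.~Chandrasekaran, T.~Kir\'aly, and D.~P. Szabo. Approximating submodular matroid-constrained partitioning. arXiv:2506.19507, 2025.

\bibitem{BCJ24} R.~Bi, K.~Chandrasekaran, and S.~Joshi. Monotone submodular multiway partition. arXiv:2411.05255, 2024.

\bibitem{CW23} K.~Chandrasekaran and W.~Wang. Approximating submodular $k$-partition via principal partition sequence. In \emph{APPROX}, 2023. arXiv:2305.01069.

\bibitem{GKTW09} G.~Goel, C.~Karande, P.~Tripathi, and L.~Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In \emph{FOCS}, 2009.

\bibitem{GHIM09} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem{IN09} S.~Iwata and K.~Nagano. Submodular function minimization under covering constraints. In \emph{FOCS}, 2009.

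\bibitem{KM26} Karthik C.~S. and D.~Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

\bibitem{KR08} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{J. Comput. Syst. Sci.}, 74(3), 2008.

\bibitem{KY13} C.~Koufogiannakis and N.~E. Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \emph{Algorithmica}, 66(1), 2013.

\bibitem{Nar95} H.~Narayanan. Convolution and Dilworth truncation of submodular functions. \emph{J. Indian Inst. Sci.}, 75:25--47, 1995.

\bibitem{NRP96} H.~Narayanan, S.~Roy, and S.~Patkar. Approximation algorithms for min-$k$-overlap problems using the principal lattice of partitions approach. \emph{J. Algorithms}, 21(2), 1996.

\bibitem{NT75} G.~L. Nemhauser and L.~E. Trotter. Vertex packings: structural properties and algorithms. \emph{Math. Program.}, 8, 1975.

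\bibitem{OAI26} OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

\bibitem{San20} R.~Santiago. New approximations and hardness results for submodular partitioning problems. arXiv:2006.14312, 2020.

\bibitem{SS18} R.~Santiago and F.~B. Shepherd. Multi-agent submodular optimization. In \emph{APPROX}, 2018. arXiv:1803.03767.

\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{ZNI05} L.~Zhao, H.~Nagamochi, and T.~Ibaraki. Greedy splitting algorithms for approximating multiway partition problems. \emph{Math. Program.}, 102(1), 2005.

\end{thebibliography}

\end{document}
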